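# Limits of Meta Inference

Claude

*Autonomous unpublished manuscript*

## — Context-free Grammars for Classes of Languages —

**Abstract**

In Yokomori's meta inference, a class of languages is represented by a context-free grammar which generates expressions for its members. We ask which classes can be represented in this way, over a fixed alphabet with at least two letters.

The main result is that no context-free set of ordinary regular expressions (union, product, star) denotes exactly the star-free languages. The same holds for every class between level $\Pi_2$ of the quantifier alternation hierarchy and the star-free languages. A level of that hierarchy is denoted by a context-free set of regular expressions if and only if it is contained in $\Sigma_2$.

Further, the strictly locally testable languages, the locally testable languages and $\Pi_2$ cannot be represented even if arbitrary context-free expressions are allowed. For such expressions the star-free case is left open.

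## 1. Introduction

An inductive inference device needs a supply of hypotheses, and this supply determines the class of languages which the device can identify. Yokomori [Yo86] takes as hypotheses the context-free expressions of Gruska [Gr71]. He observes that the expressions needed for the derivation-bounded languages are themselves generated by a context-free grammar. He then proposes *meta inference*, in which the target is a class of languages and the device infers the grammar that supplies its expressions.

This presupposes that the target has such a grammar, which leads to our question.

*For which classes is there a context-free grammar that generates an expression for every member of the class, and for no other language?*

The grammar need not generate all the expressions for a language. It may choose a single one, however long and redundant, and its nonterminals need not stand for subexpressions. A negative answer must therefore deal with every way of writing the languages down.

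The star-free languages are a natural test. Their usual expressions use complementation. Schützenberger [Sc75] showed that union, product and star suffice if the star is applied only to prefix codes of bounded synchronization delay, but this is a semantic restriction. We prove that no context-free restriction on regular expressions can replace it when the alphabet has at least two letters.

Section 2 sets up the problem. Section 3 constructs grammars for the low levels of the alternation hierarchy. Section 4 proves the negative results, first for local testability with arbitrary context-free expressions, and then for star-freeness with regular expressions. Section 5 gives the resulting classification, and Section 6 discusses earlier work.

## 2. Formal Framework for Meta Inference

Throughout, $T$ is a finite alphabet containing two distinct letters $a$ and $b$.

**Definition 2.1** ([Gr71], [Yo86])

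Let $\Gamma$ be a finite set of *auxiliary symbols*, disjoint from $T$. The *context-free expressions*, or simply *expressions*, are the following strings:

(i) $\phi$, $\varepsilon$, and the symbols of $T\cup\Gamma$;

(ii) $(E+F)$, $EF$, $(E)^*$ and $(E)^\sigma$, where $E,F$ are expressions and $\sigma\in\Gamma$.

An expression $E$ denotes a language $|E|$ over $T\cup\Gamma$. The *iteration* $(E)^\sigma$ denotes the $\sigma$-free words derivable from $\sigma$ by the rules $\sigma\to u$ with $u\in|E|$. The other operations have their usual meaning. An expression is *regular* if it involves no auxiliary symbol.

We count $)^*$ and $)^\sigma$ as single symbols. The star can be expressed by an iteration and is included for convenience.

**Definition 2.2**

An *enumerator* is a context-free grammar $G$ all of whose words are expressions $E$ with $|E|\subseteq T^*$. It is an enumerator *for* the class
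$$C(G)=\{\,|E| : E\in L(G)\,\}.$$
It is an *RE-enumerator* if all its words are regular expressions.

We use the following standard facts. See [MP71], [DGK08] for background.

(1) A regular language $L$ is *star-free* iff there is an $H$ such that $su^Hs'\in L\Leftrightarrow su^{H+1}s'\in L$ for all words $s,u,s'$ ([Sc65]). These are the languages definable in first-order logic with order. Prenex formulas with at most $n$ quantifier blocks, starting with an existential block, define $\Sigma_n$. Its complements form $\Pi_n$, its Boolean closure is $B\Sigma_n$, and $\Delta_n=\Sigma_n\cap\Pi_n$.

(2) A *monomial* is a product $B_0^*a_1B_1^*\cdots a_kB_k^*$, with $B_i\subseteq T$ and *markers* $a_i\in T$. It is *unambiguous* if each of its words has only one such factorization. $\Sigma_2$ consists of the finite unions of monomials, and $\Delta_2$ of the finite unions of unambiguous monomials ([PW97]).

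(3) $\Sigma_1$ consists of the finite unions of monomials with all $B_i=T$. $\Pi_1$ consists of the languages closed under (scattered) subwords. These are the finite unions of *ideals*, that is, of products of factors $B^*$ and $\{c,\varepsilon\}$ ([ACBJ04]). There is no infinite strictly decreasing chain of such languages ([Hi52]). A language is in $B\Sigma_1$ iff, for some $k$, membership depends only on the subwords of length at most $k$.

(4) A language is *locally testable* if, for some $k$, membership of a word of length at least $k$ depends only on its prefix, its suffix and its set of factors of length $k$. It is *strictly* locally testable if the test is that the prefix, the suffix and all these factors belong to three prescribed sets.

The parentheses and plus signs of an expression fall into *groups*, one for each sum, star or iteration. Let $w$ be a factor of an expression. Its *residue* $\rho(w)$ is obtained by erasing all other symbols and then repeatedly erasing the factors $(+)$, $()^*$ and $()^\sigma$. What survives are exactly the symbols whose group is not contained in $w$. Also, $\rho(uv)$ is determined by $\rho(u)$ and $\rho(v)$.

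The next lemma uses an idea of Knuth [Kn67]. It also applies when the symbols carry marks, which $\rho$ ignores.

**Lemma 2.1**

*Every nonempty context-free set of expressions has a reduced grammar in Chomsky normal form in which all words derived from the same nonterminal have the same residue.*

*Proof.* Start with a reduced grammar in Chomsky normal form. For each nonterminal $A$ fix a derivation $S\Rightarrow^*yAz$ with terminal words $y,z$. If $A\Rightarrow^*w$, every symbol of $\rho(w)$ belongs to a group of $ywz$ which meets $y$ or $z$. So only finitely many residues occur. Index the nonterminals by residues and discard the useless ones. □

We call such a grammar *normal*, and write $D$ for the greatest length of the residues of its nonterminals.

**Lemma 2.2**

*Let $M$ be a context-free set of expressions. Mark their symbols in all possible ways from a finite set of marks. The marked expressions satisfying a given monadic second-order sentence form a context-free set. The sentence may refer to symbols, marks, order, and the matching of parentheses.*

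*Proof.* By [AM09], the sentence can be checked by a deterministic pushdown automaton which pushes one symbol at each opening parenthesis, pops one at each closing parenthesis, and otherwise ignores the stack.

Take a normal grammar for all markings of $M$. A word derived from a nonterminal pops at most $D$ old stack symbols and leaves at most $D$ new ones. It therefore acts on configurations in one of finitely many ways. Index the nonterminals by these actions, and keep the accepting actions at the start symbol. □

*Note.* If stars are spelled out as iterations, Lemma 2.2 lets us mark the extra symbols and erase them. The results on RE-enumerators are thus independent of this choice of notation.

## 3. Classes with Enumerators

The constructions here rest on known normal forms. The splitting in (ii) is standard (see [DGK08]), and the products in (iii) are close to those of Almeida [Al90].

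**Theorem 3.1**

*The classes $\Delta_1,\Sigma_1,\Pi_1,B\Sigma_1,\Delta_2$ and $\Sigma_2$ have RE-enumerators.*

*Proof.* Fix an expression for each $B^*$. Finite unions are produced by $S\to\phi\mid(X+S)$, so it suffices to generate the summands from $X$.

(i) We have $\Delta_1=\{\emptyset,T^*\}$. For $\Sigma_1$, $\Pi_1$ and $\Sigma_2$, the summands in facts (2) and (3) form regular sets of strings.

(ii) For $\Delta_2$, take $X=X_T$ and the rules
$$X_B\to C^*\mid X_{B-\{c\}}\,c\,X_B\mid X_B\,c\,X_{B-\{c\}}\qquad(C\subseteq B\subseteq T,\ c\in B).$$
The displayed $c$ is the first or the last $c$ of the word, so only unambiguous monomials are generated.

Conversely, we show by induction on $k$ that an unambiguous monomial $P=B_0^*a_1\cdots a_kB_k^*$ over $B$ is a finite union of monomials generated from $X_B$. This is clear for $k=0$.

If $k\ge1$, some marker $c$ is outside $B_0\cap B_k$, since otherwise $(a_1\cdots a_k)^2$ has two factorizations. By symmetry let $c\notin B_0$, and let $i$ be least with $a_i=c$. Let $P'_j$ be $B_0^*a_1\cdots a_jB_j^*$ with $c$ deleted from the starred sets, and let $P''_j=B_j^*a_{j+1}\cdots a_kB_k^*$. Splitting at the first $c$ gives
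$$P=P'_{i-1}\,c\,P''_i\ \cup\bigcup_{1\le j<i,\ c\in B_j}P'_j\,c\,P''_j .$$
The monomials on either side of each $c$ are unambiguous and have fewer than $k$ markers, so induction applies.

(iii) For $B\Sigma_1$, a *block* is a pair $(B,u)$, where either $u\in B^+$, or $B=\emptyset$ and $u$ is one letter. If $u=c_1\cdots c_j$, the block denotes $B^*c_1B^*\cdots c_jB^*$. A product $P$ of blocks $(B_1,u_1),\dots,(B_m,u_m)$ is *tight* if, for each $i<m$, the last letter of $u_i$ is not in $B_{i+1}$ and the first letter of $u_{i+1}$ is not in $B_i$. The expressions for tight products form a regular set.

Let $I$ be the ideal obtained by replacing each block by $B_i^*$, or by $\{u_i,\varepsilon\}$ if $B_i=\emptyset$. We claim that
$$P=\{w\in I : u_1\cdots u_m\text{ is a subword of }w\}.$$
The inclusion from left to right is clear. Conversely, factor $w=w_1\cdots w_m$ according to $I$ and fix an embedding of $u_1\cdots u_m$. By induction, $u_i$ begins in $w_i$ or later, because $w_{i-1}$ either lacks the first letter of $u_i$ or has length at most one. Symmetrically, $u_i$ ends in $w_i$ or earlier. This proves the claim, and hence $P\in B\Sigma_1$.

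Now let membership in $L$ depend only on subwords of length at most $k$. We show, by well-founded induction on subword-closed sets $I$, that $L\cap I$ is a finite union of tight products. By fact (3) we may assume that $I$ is an ideal. Write it without factors $\emptyset^*$, and without any factor whose alphabet is contained in that of a starred neighbour.

For each factor $B^*$ choose $u\in B^+$ containing every word of $B^k$ as a subword. The first and last letters can be chosen so that the resulting product $P$ is tight. All words of $P$ have the same subwords of length at most $k$, namely those in $I$. So $P$ is contained in $L$ or disjoint from it. By the claim, $I-P$ is a smaller subword-closed set, which completes the induction. Finally take $I=T^*$. □

## 4. Classes without Enumerators

### 4.1 Local Testability and Context-free Expressions

Define the *weight* of a word over $\{a,b\}$ as its number of $a$'s minus its number of $b$'s. For a tuple $\mathbf n=(n_0<\dots<n_m)$ of positive integers, with $m\ge1$, put
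$$x_i=(ab)^{n_i}ba,\qquad K(\mathbf n)=x_0^+\,aaa\,x_1^+\,aaa\cdots aaa\,x_m^+ .$$
The factor in $x_i^+$ is called *run* $i$. Every word of $K(\mathbf n)$ has weight $3m$. A prefix ending in run $i$, or at one of its ends, has weight $3i-1$, $3i$ or $3i+1$.

The language $K(\mathbf n)$ is strictly locally testable. Indeed, the text between two consecutive occurrences of $bb$ is $a(ab)^{n_i-1}a$ within run $i$, and $a^4(ab)^{n_i-1}a$ on entering it. These words are all distinct. So it suffices to check both ends of the word and every two consecutive texts.

An expression $E$ can be viewed as a grammar whose nonterminals are its occurrences of subexpressions. A sum rewrites to either summand, a product to its two factors, $(F)^*$ to $\varepsilon$ or $F(F)^*$, and $(F)^\sigma$ to $F$. An occurrence of $\sigma$ rewrites to its *binder*, the nearest enclosing $\sigma$-iteration, if there is one. This grammar generates $|E|\cap T^*$, whatever bracketing of products is used. We call its trees *parse trees*, to distinguish them from the derivation trees of the enumerator.

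**Lemma 4.1**

*Let $|E|=K(\mathbf n)$. In the parse trees of $E$, the weights of the two prefixes ending just before and just after the yield of a node depend only on the label of the node.*

*Proof.* All words of $|E|$ have the same weight. Hence all yields of a useful nonterminal have the same weight, and it suffices to treat the first prefix.

If $F\Rightarrow^*uFv$ and $F$ is useful, then $u$ has weight zero, since prefix weights in $K(\mathbf n)$ are bounded. We may therefore remove repeated labels from the path leading to the node. The remaining path descends directly through the syntax of $E$. The prefix weight is then the sum of the weights of the left factors passed on the way. □

**Theorem 4.1**

*Let $G$ be any enumerator. If $C(G)$ contains all strictly locally testable languages, then it contains a language which is neither locally testable nor in $\Pi_2$.*

*Proof.* Let $G$ be normal. Put $c=2+2(D+1)(|\Gamma|+1)$ and $m=3c$. For each $\mathbf n$ fix $E_{\mathbf n}\in L(G)$ denoting $K(\mathbf n)$, together with a derivation tree.

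[Cutting an expression] The yield of a node of this derivation tree has the form
$$w=W_0t_1W_1\cdots t_eW_e,\qquad t_1\cdots t_e=\rho(w),\quad e\le D.$$
Each $W_l$ is an expression, an empty one being read as $\varepsilon$. Bracket the products so that the $W_l$ are subexpressions, and insert a new nonterminal $H_l$ between $W_l$ and its parent.

The *ports* are the start symbol, the $H_l$, and, for each $l$ and each $\sigma\in\Gamma$, the nearest $\sigma$-iteration enclosing $H_l$, if any. There are at most $c/2$ ports.

Cut all parse trees at the ports, and regard each piece as a rule from its root to its frontier. This gives an equivalent grammar, possibly with infinitely many rules. The *inner* rules rewrite $H_l$ to the words of $|W_l|$, with auxiliary symbols replaced by their binders. (Words with an unbound symbol are dropped.) The other rules are *outer*, and do not depend on the $W_l$.

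[Choosing the cut] Take a parse tree of $x_0^k\,aaa\cdots aaa\,x_m^k$. By Lemma 4.1, the first letters of the $m+1$ runs come from distinct positions of $E_{\mathbf n}$. Some node of the derivation tree covers between one third and two thirds of these positions. So more than $c$ of them are inside its yield, and more than $c$ are outside.

By Lemma 4.1 again, the ends of the yields of ports touch at most $c$ runs. An untouched run is a factor of the right side of a single rule. Hence some run $i$ lies in an inner rule, and some run $j\ne i$ lies in an outer rule. For each $\mathbf n$, fix a node and a pair $i,j$ which serve for infinitely many $k$.

[A finite colouring] For a given $k$, add all rules obtained by inserting a flag $\dagger$ before a factor $x_i^k$ in an inner rule, or a flag $\ddagger$ before a factor $x_j^k$ in an outer rule.

Consider the finite automaton which records the current weight in $[-1,3m+1]$ and the weights at which each flag has been read. It enters a dead state if the weight leaves this range, or on a letter of $T-\{a,b\}$. Let $\mathcal M$ be its transition monoid.

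Interpret the auxiliary symbols as subsets of $\mathcal M$, evaluate the flagged and unflagged words of $|W_l|$, and take the union. This defines a map
$$f_{l,k}:(2^{\mathcal M})^\Gamma\to2^{\mathcal M}.$$
These maps decrease as $k$ grows, so they eventually equal some $f_l$. The image in $\mathcal M$ of the flagged language is given by the least solution of the equations of the ports. It is therefore determined by the $f_{l,k}$ and the outer rules.

Colour $\mathbf n$ by the nonterminal at the chosen node, the pair $i,j$, and the maps $f_l$. There are finitely many colours. By Ramsey's theorem, all increasing tuples from some infinite set have the same colour. In particular, there are $\mathbf n,\mathbf n'$ of the same colour with $n_i=n'_j$. Put $x=(ab)^{n_i}ba$.

[The exchange] Replace the chosen subtree for $E_{\mathbf n'}$ by the one for $E_{\mathbf n}$. The result denotes some $L\in C(G)$. Since the residues agree, it has the subexpressions $W_l$ of $\mathbf n$ and the outer rules of $\mathbf n'$. For large $k$, its flagged language has the same image in $\mathcal M$ as that of $\mathbf n'$.

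Consequently all words of $L$ are over $\{a,b\}$ and have weight $3m$. Further, for infinitely many $k$, some word of $L$ has occurrences of $x^k$ starting at weights $3i$ and $3j$. These occurrences cannot overlap, since their prefix weights lie in disjoint ranges. Thus
$$s\,x^ku\,x^ks'\in L,\qquad\text{where }u\text{ has nonzero weight.}$$

The word $sx^kux^kux^ks'$ has the same prefix, suffix and factors of length $k$, but the wrong weight. So $L$ is not locally testable.

The word $sx^ks'$ also has the wrong weight. Suppose that $L\in\Pi_2$. For large $k$, this word then lies in a monomial which is disjoint from $L$ and has fewer than $k$ markers. Some copy of $x$, say the $g$-th, lies within one starred factor, whose alphabet contains $a$ and $b$. Inserting $x^{k-g}ux^g$ after this copy shows that $sx^kux^ks'$ lies in the same monomial, a contradiction. □

### 4.2 Loops in Regular Expressions

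For $n\ge1$ and $r\ge2$, put
$$X=a^{n+1}a^*b,\qquad Y=a^nb,\qquad L(n,r)=(YX^{r-1})^* .$$
This language is in $\Pi_2$. Indeed, with $U=\{\varepsilon\}\cup T^*b$, its complement is the union of
$$T^*(T-\{a,b\})T^*,\quad T^*a,\quad XT^*,\quad UX^rT^*,$$
$$Ua^jbT^*\ \ (0\le j<n),\qquad UYX^j(\{\varepsilon\}\cup YT^*)\ \ (0\le j<r-1).$$

The short factors $Y$ reveal the number of $b$'s modulo $r$. We shall make the enumerator produce an expression in which enough of the long factors may also be short, so that this information is lost.

**Example 4.1**

Let $V=a^*b$ and $L=(YVVXVV)^*$. Then $(a^nb\,a^{n+1}b)^k\in L$ iff $3$ divides $k$, so $L$ is not star-free. This uses a rotation of the cycle by one third. A half turn would fail, since it brings $Y$ onto $X$. For the same reason, the proof below keeps both primes $2$ and $3$ available. □

For a regular expression $E$ we use a Thompson automaton ([Th68]), which accepts $|E|$. Its states are the gaps of the string $E$, gap $i$ following the $i$-th symbol. The first gap is initial and the last is final. The edges are as follows.

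(1) A letter or $\varepsilon$ at position $i$ owns an edge $i-1\to i$ with that label.

(2) A sum with its group at $i<j<k$ owns the $\varepsilon$-edges $i-1\to i$, $\ i-1\to j$, $\ j-1\to k$ and $k-1\to k$.

(3) A star with its group at $i<k$ owns the $\varepsilon$-edges $i-1\to i$, $\ k-1\to k$, $\ i-1\to k$, and the *back edge* $k-1\to i$.

A *visit* to the body of a star consists of *rounds* from $i$ to $k-1$, separated by its back edge. A state is *useful* if it lies on an accepting path.

**Definition 4.1**

(i) A *loop* is a round which uses no back edge, closed by the back edge of its star. We require that its states be useful, that it read only $a$ and $b$, and that it read some $b$.

(ii) Cutting a loop cyclically after each $b$ divides it into *segments*. A segment *admits* $j$ if the automaton has a path labelled $a^j$ from the start of the segment to the start of its closing $b$-edge. It is *elastic* if it admits infinitely many numbers.

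(iii) A *colouring* of $E$ marks the letters of one loop red or green, so that each segment has a single colour and every green segment is elastic.

A loop reads its letters in their left-to-right order in $E$. The numbers admitted by a segment depend only on the two $b$-edges which delimit it.

Suppose that $|E|=L(n,r)$. All accepted words have a number of $b$'s divisible by $r$. So every useful state has a well-defined *phase*, the number of $b$'s modulo $r$ on any path from the initial state to it. The phase of a segment is that of its first state. A segment of phase $0$ reads $a^nb$.

**Lemma 4.2**

*If $|E|=L(n,r)$, then $E$ has a colouring whose red segments are exactly those of phase $0$. Moreover, there is an $h\ge1$ such that every green segment not containing the back edge admits all positive multiples of $h$.*

*Proof.* Let $\nu$ be the number of states, and let $h>n$ be a multiple of $\nu!$. A path labelled $a^h$ contains a cycle labelled $a^j$ with $1\le j\le\nu$. Its ends are therefore joined by paths labelled $a^{h'}$ for all positive multiples $h'$ of $h$.

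Take an accepting path for a high power of $a^nb(a^hb)^{r-1}$. Some $b$-edge is used twice, so some visit has two rounds which read a $b$. Choose an innermost such visit, and let $\gamma_1,\gamma_2$ be successive rounds of it which read a $b$.

Consider the path between the last $b$ of $\gamma_1$ and the first $b$ of $\gamma_2$. If its phase is $0$, select $\gamma_1$. Otherwise it is labelled $a^h$, and passes through a state lying on a cycle with label in $a^+$. If this happens in $\gamma_1$ or $\gamma_2$, select that round. If it happens in an intervening round, the first state of the body also lies on such a cycle, and we select $\gamma_1$.

Close the selected round by the back edge. The segment through this edge has phase $0$ or is elastic. Every other segment is a part of the accepting path.

In each nested visit, at most one round reads a $b$. Delete all rounds but one from each such visit, keeping the one which reads a $b$ if there is one. This leaves a loop with the same $b$-edges, and colouring it by phase proves the lemma. □

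### 4.3 Star-free Languages

Let $G$ be an RE-enumerator such that $C(G)$ contains every $L(n,r)$. Let $R$ be the set of words whose number of $b$'s is divisible by $6$. Define
$$\widehat M=\{\text{colourings of }E : E\in L(G),\ |E|\subseteq R\}.$$

The edges of the automaton are definable from the order and the matching of parentheses. A segment is elastic iff some $a$-labelled path between its two $b$-edges meets a cycle with label in $a^+$. Thus being a colouring and being contained in $R$ are expressed by reachability in the automaton, or in its product with a counter modulo $6$. These conditions are monadic second-order, so $\widehat M$ is context-free by Lemma 2.2.

Fix a normal grammar $\widehat G$ for $\widehat M$, with start symbol $S$ and constant $D$. Put $d=12D+5$.

**Definition 4.2**

(i) A *pump* at $A$ is a derivation $A\Rightarrow^+vAx$ of $\widehat G$ whose *sides* $v,x$ are terminal words containing no red letter and, together, at least one green $b$. Its *size* $(\alpha,\beta)$ counts the green $b$'s in $v$ and in $x$. The $j$-th green $b$ of a side has *rank* $j$.

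(ii) A green $b$ of the pump *absorbs* $j$ if the segment it closes admits $j$ in every word $yvwxz$ with $S\Rightarrow^*yAz$ and $A\Rightarrow^*w$.

(iii) The pump is *$Q$-absorbing* if $Q$ divides $\alpha$ and $\beta$, and there is a *period* $h\ge1$ with the following property. On each side, apart from the ranks in at most $d$ *exceptional* classes modulo $Q$, every green $b$ absorbs all positive multiples of $h$.

**Lemma 4.3**

*For all $n,Q\ge1$ there is a multiple $r$ of $6Q$ with the following property. Let $E\in L(G)$ denote $L(n,r)$, and colour it as in Lemma 4.2. Then its derivation tree in $\widehat G$ contains a $Q$-absorbing pump.*

*Proof.* Let $\kappa$ be $Q^2$ times the number of nonterminals. Take a multiple $r$ of $6Q$ with $r-1>2(n+1)\kappa2^\kappa$. Since $L(n,r)\subseteq R$, the coloured expression is in $\widehat M$. For some $N\ge1$, it has $(n+1)N$ red letters and $(r-1)N$ green $b$'s.

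[Finding a pump] Label each node by its nonterminal and by the numbers of coloured $b$'s to the left and to the right of its yield, modulo $Q$. There are at most $\kappa$ labels.

Call a node red if its yield contains a red letter. The nodes having one red and one non-red child form fewer than $2(n+1)N$ vertical chains. Every green $b$ lies below the non-red child of such a node. So, for some chain, these children cover more than $\kappa2^\kappa$ green $b$'s.

If more than $\kappa$ of these children cover a green $b$, two of their parents have the same label. Otherwise one child covers more than $2^\kappa$ green $b$'s. Its subtree then has a path with more than $\kappa$ nodes at which both children cover a green $b$, and two of these nodes have the same label.

In either case we obtain a factorization $E=yvwxz$ and a pump $A\Rightarrow^+vAx$, both entries of whose size are multiples of $Q$.

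[Absorption] Call a group *internal* if all its symbols lie in $v$ or $x$. Call it *mixed* if some, but not all, do. A mixed group contributes a symbol to $\rho(w)$ or to $\rho(vwx)$. So there are at most $2D$ mixed groups.

The internal groups are those erased in reducing $v\rho(w)x$ which contain no symbol of $\rho(w)$. Since $\widehat G$ is normal, they remain groups in every context allowed in Definition 4.2(ii). Hence the edges owned by internal groups, and by the letters and $\varepsilon$'s of $v$ and $x$, are present in every such context. Call these edges internal too.

The *border states* are the ends of $v$ and $x$ and the gaps next to symbols of mixed groups. There are at most $12D+4$ of them. Every edge at any other gap of $v$ or $x$ is internal, and joins two gaps of $v$ or $x$.

Consider a green $b$ of rank at least $2$ whose segment has a phase different from that of every useful border state. Both $b$-edges delimiting the segment lie in the same side. So the segment does not contain the back edge of the loop, and it admits all positive multiples of the number $h$ of Lemma 4.2.

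Any path witnessing this consists of useful states of the phase of the segment. It avoids the border states, and so uses only internal edges. It therefore exists in every context, and this $b$ absorbs all positive multiples of $h$.

Successive ranks have successive phases, and $Q$ divides $r$. The excluded ranks of each side thus lie in at most $12D+5=d$ classes modulo $Q$. □

**Theorem 4.2**

*Let $G$ be an RE-enumerator. If $C(G)$ contains every $L(n,r)$, in particular if it contains $\Pi_2$, then it contains a language which is not star-free.*

*Proof.* [Choice of constants] The *shape* of a pump records which entries of its size are nonzero. We make the following choices in order.

(1) For each nonterminal and shape, fix one pump if there is one. Call these finitely many pumps *short*.

(2) Choose a prime $Q$ greater than $2d$ and than all entries of the sizes of the short pumps. In particular, $Q>3$.

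(3) For each nonterminal which has a $Q$-absorbing pump, fix one, together with a period. Let $n$ be the product of these periods.

(4) Take $r$ and a coloured expression $E$ for $L(n,r)$ as in Lemma 4.3.

By that lemma, $E=ywz$ with $S\Rightarrow^*yAz$ and $A\Rightarrow^*w$, where $A$ has a $Q$-absorbing pump. We use the one fixed in step (3), since its period divides $n$. Let its sides be $v,x$ and its size $(\alpha,\beta)$. Let the short pump at $A$ with the same shape have sides $v_0,x_0$ and size $(\alpha_0,\beta_0)$.

For $0\le i<Q$ and $t\ge0$, the word
$$E_t=y\ v_0^{\,i}\ v^t\ v_0^{\,Q-i}\ w\ x_0^{\,Q-i}\ x^t\ x_0^{\,i}\ z$$
belongs to $\widehat M$. Number its segments from left to right by their closing $b$'s. Their total number is
$$m_t=m_0+t(\alpha+\beta).$$
This is a multiple of $Q$. It is also a multiple of $6$, since the loop is useful and $|E_t|\subseteq R$.

No red letter has been inserted, and each segment has a single colour. So every red segment still reads $a^nb$. The numbers of the red segments were congruent modulo $r$ and have been shifted by multiples of $Q$. They therefore lie in one class $c$ modulo $Q$, independent of $i$ and $t$.

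[Choice of $i$] Call a segment *pumped* if its closing $b$ lies in $v^t$ or $x^t$. Write $\#u$ for the number of coloured $b$'s in $u$. Modulo $Q$, the $b$ of rank $j$ in a copy of $v$ has number $\#y+i\alpha_0+j$. In a copy of $x$ it has number $\#(yw)-i\beta_0+j$.

If $\alpha>0$, then $0<\alpha_0<Q$, and likewise for $\beta$. So each exceptional class of a side containing green $b$'s is brought onto $c$ by just one value of $i$. Since $Q>2d$, we can fix an $i$ for which this never happens. Then:

(a) *Every pumped segment whose number is congruent to $c$ modulo $Q$ admits $n$.*

[Choice of $t$] Put $\theta=\alpha/(\alpha+\beta)$. The reduced denominator of a number strictly between $0$ and $1$ cannot be both a power of $2$ and a power of $3$. So we can choose $p\in\{2,3\}$ such that $\theta$ is not of the form $g/p^e$ with $0<g<p^e$, for any $e$.

Let $p^e$ be the greatest power of $p$ dividing $m_0$. Take $t$ to be a multiple of $p^{e+1}$, and put $\ell=m_t/p^e$. Then $\ell$ is an integer divisible by $Q$ and not by $p$.

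There are $m_0$ unpumped segments. Each has a number within $m_0$ of $0$, $\theta m_t$ or $m_t$. Suppose that two of them have numbers congruent modulo $\ell$. Their distance divided by $m_t$ is then some $g/p^e$ with $0<g<p^e$. It is also within $2m_0/m_t$ of one of $0,\theta,1-\theta,1$. These two finite sets are disjoint and independent of $t$, so this is impossible for large $t$. Fix such a $t$. Then:

(b) *Each class of segment numbers modulo $\ell$ contains at most one unpumped segment.*

[A periodic word] Red segments are unpumped. If a class modulo $\ell$ contains a red segment, its other members are pumped by (b). Since $Q$ divides $\ell$, they all admit $n$ by (a). Every other class consists of green, hence elastic, segments.

Suppose that $L=|E_t|$ is star-free, with the constant $H$ of fact (1). Go once through all the $b$-edges of the loop in order, starting just after the last one. In the classes containing a red segment, read $a^nb$. In the other segments, read some $a^jb$ with $j\ge H$.

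The label $Z$ of this closed path satisfies $sZ^*s'\subseteq L$ for some $s,s'$. Replacing each of the latter exponents $j$ by $H$ preserves membership in $L$. It turns $Z$ into $\zeta^{p^e}$, where $\zeta$ has exactly $\ell$ letters $b$. Hence both
$$s\,\zeta^{p^eH}s'\quad\text{and}\quad s\,\zeta^{p^eH+1}s'$$
belong to $L$. Their numbers of $b$'s differ by $\ell$, which is not divisible by $6$. This contradicts $L\subseteq R$. Thus $L\in C(G)$ is not star-free. □

## 5. Targets of Meta Inference

**Theorem 5.1**

*Let $T$ have at least two letters.*

(i) *No class containing $\Pi_2$ and contained in the star-free languages has an RE-enumerator.*

(ii) *Among the classes $\Sigma_n,\Pi_n,\Delta_n,B\Sigma_n$ $(n\ge1)$, those with an RE-enumerator are exactly $\Delta_1,\Sigma_1,\Pi_1,B\Sigma_1,\Delta_2$ and $\Sigma_2$, that is, those contained in $\Sigma_2$.*

(iii) *The strictly locally testable languages, the locally testable languages and $\Pi_2$ have no enumerator, with any finite number of auxiliary symbols.*

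*Proof.* Part (i) follows from Theorem 4.2.

The six classes in (ii) are contained in $\Sigma_2$ and are covered by Theorem 3.1. Every other level contains $\Pi_2$, so (i) applies to it. Further, $\Pi_2\not\subseteq\Sigma_2$, by (i) and Theorem 3.1.

The complement of a strictly locally testable language is a finite union of sets $\{u\}$, $uT^*$, $T^*u$ and $T^*uT^*$. Hence all three classes in (iii) contain the strictly locally testable languages, and Theorem 4.1 applies. □

If a class has an enumerator $G$, identification by enumeration ([Go67]) finds one in the limit from a complete presentation of $L(G)$. For the classes in (iii), no context-free hypothesis is correct. So Algorithm $A_3$ of [Yo86] cannot identify them, however the example expressions are chosen. The same holds for the star-free languages when the members of the class are written as regular expressions.

Notice also that $\Sigma_2$ has an enumerator, while the class of its complements has none.

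## 6. Concluding Remarks

The question of which classes have enumerators arises from [Yo86], but is not posed there. The closest earlier result we know is positive: Xu, Lu and Chen [XLC19] give context-free grammars for the deterministic regular expressions. Kutrib and Wendlandt [KW26] study the classes obtained by restricting the available operations. Krogmeier and Madhusudan [KM23] learn an expression from a finite sample under a given tree grammar, using finite-state evaluation of expressions in the spirit of Lemma 2.2. Schützenberger's restriction of the star is generalized by Place and Zeitoun [PZ19], and remains semantic there. We know of no earlier result excluding every context-free syntax for the classes of Section 4.

The first step of Lemma 4.3 is a variant of pumping with excluded positions ([BM82]). One might hope for a shorter proof of Theorem 4.2 using the languages $w^*$, which for nonempty $w$ are star-free exactly when $w$ is primitive. Such a proof would show that the primitive words are not context-free, a long-standing problem ([DI14]). The absorbing pumps avoid this difficulty, because one fixed pump accepts both the short and the long factors of a language chosen later.

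Theorem 4.2 uses the fact that a loop reads a regular expression once, from left to right. A self-embedding iteration may read the same part of an expression many times, and our proof does not cover this case. It remains open whether arbitrary context-free expressions yield an enumerator for the star-free languages, or for the levels above $\Pi_2$.
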